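# Stable, non-reconstructible cavity solutions are long-lived valleys on every regular graph of logarithmic girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method identifies valleys of a sparse spin model with fixed points of a recursion on a tree. We prove that this identification survives an arbitrary closing of the tree, for binary spins on the edges of any regular graph with $n$ vertices and girth $\Omega(\log n)$. At positive temperature, every linearly stable, non-reconstructible fixed point is realized by a state with the predicted local statistics and lifetime at least $\exp(n^c)$. The graph need not be random, and the state need not dominate the Gibbs measure. For the Tanner–Hamming [7,4,3] code on every such graph, this places the memory transition at exactly $T_{\rm mem}=1/\ln25$. Below it, a codeword stored in its thermalized valley remains exactly decodable for a time $\exp(n^c)$. Above it, the mean overlap with every codeword decays, in time average, on a scale independent of $n$.

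---

Sommers and Huse [1] chart the landscape of a low-density parity-check code by following fixed points of a tree recursion. A stable fixed point is read as a valley, and its collision with an unstable one as the temperature at which the valley is lost. This reading is basic to the cavity method [2]. A tree, however, is held in a valley by its boundary, whereas a closed graph has to hold itself there. Indeed, the simulations of Ref. [1] suggest that some valleys of the tree have no counterpart on closed graphs.

The usual rigorous tools leave this issue unresolved. Energy barriers from code expansion work at sufficiently low temperature [3,4], and do not locate the transition. Moment calculations can locate transitions [5], but they average over graphs.

Here we show, one graph at a time, that two conditions on the tree suffice. The proof switches on the interactions gradually and shows that the escape rate from the valley cannot grow quickly along the way.

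*Model.—* Let $G=(V,E)$ be $d$-regular, $d\ge3$, with $n$ vertices and a spin $\sigma_e=\pm1$ on each edge. Each vertex has an energy $E_v\in[0,1]$ depending on its $d$ spins. The Gibbs measure is $\mu\propto\prod_vx^{E_v}$, with $x=e^{-1/T}$ and $T>0$. We write $P_t$ for heat-bath dynamics, in which every spin is updated at rate one.

A fixed point of the cavity (belief propagation) recursion supplies a law $p_v$ for the spins at each vertex and a law $q_e$ for each spin. The marginal of $p_v$ on $e$ is $q_e$, and

$$
\mu\propto\prod_eq_e\prod_v\psi_v,\qquad \psi_v=\frac{p_v}{\prod_{e\ni v}q_e}. \tag{1}
$$

Both $q_e$ and $\psi_v$ lie between positive constants depending only on $d$ and $x$. The *tree law* of a subtree is the product (1) restricted to its vertices and the edges meeting them.

Let $\chi_e$ be $\sigma_e$ normalized to mean zero and variance one under $q_e$, and put $\chi_B=\prod_{e\in B}\chi_e$. Then

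$$
\psi_v=\sum_B\hat\psi_v(B)\chi_B,\qquad \hat\psi_v(\emptyset)=1,\quad\hat\psi_v(\{e\})=0. \tag{2}
$$

An *arrow* is an oriented edge. The depth-$r$ *cone* of an arrow $e$ consists of the first $r$ generations of vertices beyond it, starting with its head. The *message* $M_e^r(\sigma)$ is the mean of $\chi_e$ under the tree law of this cone, given the spins leaving its last generation. We set $M_e^0=\chi_e$. Our two conditions are:

* **Stability.** For some $\kappa_0<1$, $\ \sum_{e'\ne e}|\hat\psi_v(\{e,e'\})|\le\kappa_0$ for all $v$ and all $e\ni v$.
* **Non-reconstruction.** For some sequence $a_r\to0$, the tree-law mean of $|M_e^r|$ is at most $a_r$, for every arrow $e$ and every $r<{\rm girth}/2-1$.

*Valleys on closed graphs.—* The cycle rank of a graph is the number of edges that must be removed to leave a forest. Let $L_\eta(G)$ be the largest $L\le n$ such that every subgraph with $m\le L$ vertices has cycle rank at most $\eta m$.

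**Theorem 1.** *Fix $d$, $T>0$, $\kappa_0<1$, $(a_r)$ and $\gamma,\delta>0$. There are $\eta,c,C>0$ such that the following holds for large $n$. Let $G$ have girth at least $\gamma\log n$ and carry a stable, non-reconstructible fixed point with these parameters. Then*

$$\Delta:=L_\eta(G)/(\log n)^C\ \ge\ n^c,$$

*and there are a probability measure $\nu$ and a depth $R\le C\log\log n$ such that:*

1. *$\|\nu P_t-\nu\|_{\rm TV}\le\sqrt t\,e^{-\Delta}$ for all $t\ge0$.*
2. *With $\nu$-probability at least $1-e^{-\log^2n}$, every arrow has $|M_e^R|\le\delta$.*
3. *On every ball of fixed radius, $\nu$ is within $o(1)$ of the tree law, uniformly in the center.*

The proof also produces a set of configurations surrounded by a free energy barrier of order at least $\Delta$. A stretched exponential is the best form of bound that girth alone can give. For small $\gamma$, $G$ can be a union of components of size $n^{O(\gamma)}$, and it then mixes in time $\exp(n^{O(\gamma)})$.

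*Memory transition.—* In the Tanner–Hamming code, $d=7$. We have $E_v=0$ when the spins at $v$, in any fixed order, form a word of the [7,4,3] Hamming code, and $E_v=1$ otherwise. The *cavity decoder* starts the recursion from the observed spins, iterates it $R$ times, and outputs the signs of the cavity magnetizations.

**Theorem 2.** *Fix $\gamma>0$ and $T>0$, and let $T_{\rm mem}=1/\ln25$. Consider the Tanner–Hamming code on any 7-regular graph of girth at least $\gamma\log n$, with $n$ large.*

*(a) If $T<T_{\rm mem}$, there is $c=c(T,\gamma)>0$ such that each codeword $z$ has an initial law $\nu_z$ with the following property. At any given time $t\le\exp(n^c)$, the cavity decoder returns exactly $z$ with probability $1-n^{-\omega(1)}$. In particular, the mixing time is at least $\exp(n^c)$.*

*(b) If $T>T_{\rm mem}$ and $\varepsilon>0$, there is $t_0(T,\varepsilon)$ such that, for every initial law and every $t\ge t_0$,*

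$$\frac1t\int_0^t\frac1{|E|}\sum_e\big|\mathbb E\,\sigma_e(u)\big|\,du\le\varepsilon .$$

The value of $T_{\rm mem}$ was predicted in Refs. [1,3]. Part (a) is the substantial direction, and it assumes neither code expansion nor a bound on redundancies. Part (b) is a standard entropy argument, included to show sharpness.

*Following the valley.—* We replace $\psi_v$ by $1+s(\psi_v-1)$ and increase $s$ from $0$ to $1$. The dynamics is killed at a positive rate when more than $J\asymp L_\eta$ messages are large. Let $\lambda(s)$ be its slowest decay rate, so that $\lambda(0)=0$. With $K$ a power of $\log n$, we prove

$$
\lambda'(s)\le K\big(\lambda(s)+e^{-J/K}\big). \tag{3}
$$

Large messages heal quickly, so the slowest mode has exponentially little weight near the killing region. Where messages are small, a loop expansion rewrites the change of Hamiltonian as a sum of local terms. Each term moves $\lambda$ only in proportion to its own share of the escape rate. The resulting loss $e^K$ is negligible beside $e^{J/K}$.

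*Discussion.—* Theorem 2 stores all of the at least $n/2$ logical bits up to the temperature at which the tree fixed point disappears. Its initial states are thermalized valleys, and we do not analyze a sudden quench from a bare codeword. We also leave open the point $T=T_{\rm mem}$, and those valleys of Ref. [1] with frozen defects that are stable only on average.

## End Matter

Here we deduce Theorem 2. We use the Griffiths comparison inequality [6]: for weights $\exp\sum_AJ_A\sigma_A$, one has $|\langle\sigma_e\rangle_J|\le\langle\sigma_e\rangle_{J'}$ whenever $|J_A|\le J'_A$ for all $A$. The indicator of a linear code is a positive combination of products of spins. Hence the all-plus boundary maximizes the absolute magnetization.

With that boundary, the cavity magnetization at depth $r$ is $m_r=g^{\circ r}(1)$, where [1]

$$g(m)=\frac{4\theta m^3}{1+3\theta m^4},\qquad\theta=\frac{1-x}{1+7x}.$$

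The function $g$ increases on $[0,1]$ and $g(1)<1$. So $m_r$ decreases to the largest fixed point in $[0,1]$.

*Below the transition.—* For $x<1/25$, this fixed point satisfies

$$m_*^2=\frac13\Big(2+\sqrt{\tfrac{1-25x}{1-x}}\Big),\qquad g'(m_*)=3(1-m_*^2)\in(0,1).$$

The coefficient $\hat\psi_v(\{e,e'\})$ equals ${\rm Cov}(\sigma_e,\sigma_{e'})/{\rm Var}(\sigma_e)$ under $p_v$. This is the derivative of the outgoing cavity field on $e$ with respect to the incoming field on $e'$. The automorphism group of the Hamming code is 2-transitive, so each coefficient is $g'(m_*)/6$. This proves stability.

Let $m_e^r(\sigma)$ be the cavity magnetization with boundary $\sigma$. Under the tree law, the conditional mean of $\sigma_e$ is $b(m_e^r)$, where $b(m)=(m+m_*)/(1+mm_*)$. Its average is $b(m_*)$, and it never exceeds $b(m_r)$. Its mean absolute deviation is therefore at most $2[b(m_r)-b(m_*)]\to0$. This proves non-reconstruction.

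Apply Theorem 1 with $\delta$ so small that $|M_e^R|\le\delta$ forces $m_e^R>0$. Parts 1 and 2 give the claim for the all-plus codeword. Multiplication by a codeword $z$ commutes with both the dynamics and the decoder, so we let $\nu_z$ be the translate of $\nu$. The code has dimension at least $7n/2-3n$, so there are distinct codewords and the mixing bound follows.

*Above the transition.—* For $x>1/25$ we have $m_r\to0$. We follow the free energy method of Refs. [7,8]. Let $\rho_u$ be the density at time $u$ relative to $\mu$, and let $\mathcal E$ be the Dirichlet form. Relative entropy starts below $Cn$ and decreases at rate at least $4\mathcal E(\sqrt{\rho_u})$.

Let $\Pi$ resample the two depth-$r$ cones of $e$, including $e$ itself. Then $|\Pi\sigma_e|\le2m_r$. Equation (S1) below and the Poincaré inequality on this bounded region give

$$\frac1{|E|}\sum_e|\mathbb E\sigma_e(u)|\le2m_r+C_r\sqrt{\mathcal E(\sqrt{\rho_u})/n}.$$

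The time average is at most $2m_r+C_r'/\sqrt t$. Choose $r$ and then $t_0$. ∎

---

# Supplemental Information

This supplement proves Theorem 1.

* Section I fixes notation and records the geometry we need.
* Section II describes prior work.
* Section III shows that large messages heal.
* Section IV studies the slowest mode of the killed dynamics.
* Section V carries out the loop expansion.
* Section VI integrates Eq. (3).

## I. Preliminaries

### A. Notation

The letter $C$ and all $O(\cdot)$ bounds depend only on the fixed parameters of Theorem 1. The letter $K$ denotes a quantity $(\log n)^{C}$. Both may change from line to line, and $n$ is large.

For $s\in[0,1]$, define $\mu_s$ by Eq. (1) with $\psi_{v,s}=1+s(\psi_v-1)$. The bounds on $\psi_v$ and the stability condition persist.

Non-reconstruction persists as well. The mean of $|M_e^r|$ is a fixed multiple of the total variation distance between the boundary laws given $\sigma_e=\pm1$. At parameter $s$, each vertex independently replaces its outgoing spins by fresh samples with probability $1-s$. Given the set of such vertices, the boundary consists of a marginal of the original boundary and independent noise. The distance therefore cannot increase.

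We suppress $s$, and all estimates are uniform in it.

Norms and inner products are those of $L^2(\mu)$ unless marked otherwise. For $\Lambda\subset E$, let $\Pi_\Lambda$ be conditional expectation given the spins outside $\Lambda$. Put

$$h_i=1-\Pi_{\{i\}},\qquad H=\sum_{i\in E}h_i,\qquad\mathcal E(g)=\langle g,Hg\rangle,\qquad P_t=e^{-tH}.$$

The projections $h_i$ and $h_j$ commute when $i$ and $j$ share no vertex. Flipping spin $i$, written $\sigma\mapsto\sigma^i$, changes $\mu$ by a bounded factor. For $\|g\|=1$,

$$\mu|g^2-\Pi_\Lambda g^2|\le2\mu|g^2-(\Pi_\Lambda g)^2|\le4\|(1-\Pi_\Lambda)g\|. \tag{S1}$$

For $S\subset V$, let $S^k$ be its $k$-neighborhood, $\Lambda(S)$ its set of internal edges, and $\partial S$ the arrows leaving it. We call $S$ *small* if it is connected and has $O(\log n)$ vertices.

### B. Geometry

**Lemma 1.** *(a) For each $\eta>0$ there is $c>0$ with $L_\eta(G)\ge n^c$.*

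*(b) If $S$ is small and $k=O(\log\log n)$, then $S^k$ has at most $K$ vertices and induces a graph of cycle rank $O(1)$. For $\Lambda=\Lambda(S^k)$,*

$$\|(1-\Pi_\Lambda)g\|^2\le K\sum_{i\in\Lambda}\|h_ig\|^2 .$$

*Proof.* Write $g_0$ for the girth.

(a) A subgraph violating the cycle rank bound has a component that violates it. This component has at least $g_0$ vertices, so its average degree is at least $2+\eta$. The irregular Moore bound [9] then gives it at least $(1+\eta)^{g_0/2-2}$ vertices.

(b) Choose a maximal set of centers in $S$ at mutual distance greater than $g_0/10$, measured within $S$. There are $O(1)$ centers. Partition $S^k$ into breadth-first trees around them, of depth at most $g_0/5$. By the girth bound, no further edge lies within a tree and at most one joins any two trees. This bounds the cycle rank.

The inequality is the cutwidth bound of Ref. [10]. Order a spanning tree depth-first, visiting smaller subtrees first, and append the other edges. Every initial segment shares $w=O(\log|\Lambda|)$ vertices with its complement in $\Lambda$. Join two configurations by changing their spins in this order. At each step, the product of the weights of the two complementary hybrids is within $C^w$ of that of the endpoints. The canonical path bound gives relaxation time at most $|\Lambda|C^{w+1}\le K$, for every boundary condition. ∎

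## II. Review of prior work

Long-lived valleys of expander codes at sufficiently low temperature were established in Refs. [3,4]. For the Potts model on random regular graphs, metastability down to the tree thresholds was obtained in Ref. [5]. On arbitrary locally tree-like graphs, Ref. [11] identifies the equilibrium states of the Ising ferromagnet. I know of no earlier result giving long lifetimes to subdominant states on every high-girth graph up to their spinodal.

Two recent papers are closest in method. Galanis, Štefankovič and Zhang [12] use the same interpolation, with a tree-indexed expansion averaged over surrounding spins. They sample the dominant phase on random graphs, under a weaker stability condition than ours. Yin and Khemani [13] carry a spectral gap along a path of Gibbs states on Euclidean lattices, assuming decay of correlations under every boundary condition. That assumption fails for a metastable state, and we carry an exponentially small eigenvalue instead of a gap.

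Several ingredients are classical. Lemma 6 uses Agmon's weighted estimate [14] and squares a sum of projections as in Ref. [15]. Lemma 7 is a form of quasi-adiabatic continuation [16]. Section V is a Kirkwood–Salsburg recursion for the loop series of Ref. [17].

## III. Healing of large messages

### A. Contraction

The children of an arrow $e$ are the other edges at its head $v$, directed away from $v$. With $B$ ranging over sets of children and $M_B=\prod_{e'\in B}M_{e'}$,

$$M_e^{r+1}=\frac{\sum_B\hat\psi_v(B\cup\{e\})M_B^r}{\sum_B\hat\psi_v(B)M_B^r}.$$

The denominator is at least $\min\psi_v$, and all messages are bounded. Let $u_1\ge u_2$ be the two largest absolute values among the children's messages. Equation (2) and stability give $|M_e^{r+1}|\le(\kappa_0+Cu_2)u_1$.

Fix $\kappa\in(\kappa_0,1)$ and decrease $\delta$ so that

$$u_2\le\delta\quad\Longrightarrow\quad|M_e^{r+1}|\le\kappa u_1. \tag{S2}$$

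Let $A_r(\sigma)$ be the set of arrows with $|M_e^r|>\delta$. Choose $D$ with $\kappa^D\max|\chi_e|\le\delta/2$. Two consequences of (S2) will be used repeatedly.

* **Decay.** If $e$ has no generation-$h$ descendant in $A_r$, then $|M_e^{r+h}|\le\delta\kappa^h$. In particular, $|A_{r+h}|\le d^h|A_r|$.
* **Forking.** Every arrow in $A_{r+D}$ has at least two generation-$D$ descendants in $A_r$.

To see the second, suppose there is at most one such descendant. Then each generation has at most one large message, and (S2) applies $D$ times. Both statements also hold with threshold $\delta/2$.

Let $\epsilon_r$ be the largest tree-law probability that $|M_e^r|>\delta/2$. Disjoint subcones are independent given their root spins, and conditioning on a root spin costs a bounded factor. Forking thus gives $\epsilon_{r+D}\le C\epsilon_r^2$. Since $\epsilon_r\le2a_r/\delta$, we can fix $R=O(\log\log n)$, $R\ge1$, with

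$$\epsilon_R\le\epsilon:=e^{-\log^3n}.$$

### B. Counting

**Lemma 2.** *There are constants $\eta,h_0,c_0>0$ with the following property. Put $J=c_0L_\eta(G)$. For every $\sigma$ and every $r=O(\log\log n)$, if $|A_r|\le2J$ then $|A_{r+h_0}|\le|A_r|/4$.*

*Proof.* Let $h_0=mD$ and $w=2^m$, with $m\ge2$ chosen below. Write $A'=A_{r+h_0}$. Forking $m$ times gives each $e\in A'$ a witness tree with at most $3wD$ vertices and $w$ terminal arrows in $A_r$. A second-stage fork of this tree lies within distance $2D$ of $e$. Three of its branches each contain at least $w/4$ terminal arrows.

Let $\Gamma$ be the union of the witness trees. It has at most $3wD|A'|\le6wDd^{h_0}J$ vertices, which is at most $L_\eta$ for small $c_0$. We can therefore make $\Gamma$ a forest by cutting at most $3\eta wD|A'|$ edges at their midpoints. Put mass $w$ on each new leaf. For each arrow of $A_r$ in $\Gamma$, put unit mass at its head. Each selected fork now has three branches of mass at least $w/4$.

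A forest of total mass $W$ has at most $4W/w$ such vertices. Indeed, in each component, the edges with mass at least $w/4$ on both sides form a subtree. Its leaves account for disjoint masses of at least $w/4$, and they outnumber its branch points.

Each vertex is selected by at most $C_0=d^{2D+2}$ arrows. Hence

$$|A'|\le\frac{4C_0}{w}\big(|A_r|+6\eta w^2D|A'|\big).$$

Choose $w\ge32C_0$, then $\eta\le1/(48C_0wD)$, and then $c_0$. ∎

These values of $\eta$ and $J$ are fixed from now on. By Lemma 1, $J\ge n^c$.

### C. Resampling inside a good boundary

Let $Q=S^j$, with $S$ small and $j,k=O(\log\log n)$. Grow a fixed breadth-first forest from $Q$ to $Q^k$. By Lemma 1, only $O(1)$ edges of $\Lambda(Q^k)$ are neither in this forest nor internal to $Q$. Call these edges *extra*.

Condition on the extra spins and on the spins outside $\Lambda(Q^k)$. Summing over the hanging trees leaves the following law on the edges meeting $Q$:

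$$\frac1Z\prod_eq_e\prod_{v\in Q}\psi_v\prod_{e\in\partial Q}(1+\tilde M_e\chi_e). \tag{S3}$$

Each boundary factor is nonnegative and bounded, with $q_e$-mean one. For an extra edge it simply pins the spin.

Call $e\in\partial Q$ *clean* if it is not extra and its hanging tree meets no extra edge. Then $\tilde M_e=M_e^k$, which depends only on spins outside $\Lambda(Q^k)$. All but $O(1)$ arrows of $\partial Q$ are clean.

**Lemma 3.** *Suppose $\sum_{e\ \rm clean}|M_e^k|\le1/\log n$. Then $1/C\le Z\le C$. On any cone with vertices in $Q$, the law (S3) is at most $C$ times the tree law.*

*Proof.* Drop the clean boundary factors. At each remaining boundary edge, let the vertex weight read an independent copy of the spin. Choose a spanning tree of $Q$ containing the cone. For each other internal edge, let an endpoint outside the cone read an independent copy too.

There are $O(1)$ replacements, so all these changes alter the weight by a bounded factor. The result is a tree law times independent factors of mean one. It has mass one and the required marginal. ∎

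Define

$$b_e=\min\{1,(2|M_e^R|/\delta-1)_+\},\qquad N=\sum_eb_e,$$

where the sum is over arrows. Let $y_e(\sigma)$ indicate that $b_e>0$ at $\sigma$ or at some $\sigma^i$, and put $Y=\sum_ey_e$. Then $|A_R|\le N\le Y$, and

$$|N(\sigma^i)-N(\sigma)|\le K,\qquad\sum_i|N(\sigma^i)-N(\sigma)|^2\le KY(\sigma). \tag{S4}$$

The tree-law mean of $y_e$ is at most $K\epsilon$.

**Lemma 4.** *Let $S$ be small and $j=O(\log\log n)$. There is $j'=O(\log\log n)$, $j'\ge j$, such that the following holds for every $r=O(\log\log n)$. If no arrow of $A_r$ starts in $S^{j'}$, then*

$$\Pi_{\Lambda(S^{j'+r})}\,y_e\le K\epsilon\quad\text{for every arrow $e$ starting in }S^j.$$

*Proof.* Take $Q=S^{j+R}$ and choose $h$ with $|\partial Q|\delta\kappa^h\le1/\log n$. Put $j'=j+R+h$. The decay property allows us to apply Lemma 3 with $k=h+r$. ∎

It is important that $j'$ does not depend on $r$.

### D. An operator bound

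The killing rate and the killed operator are

$$U=(N-J)_+,\qquad\hat H=H+U .$$

**Lemma 5.** *For every $g$, $\ \mu(Yg^2)\le K\langle g,\hat Hg\rangle+n^2\epsilon\|g\|^2$.*

*Proof.* For each arrow $e$, apply Lemma 4 with $S$ its tail and $j=0$. Let $K_1$ bound the number of arrows starting within distance $j'$ of a vertex. Choose $r=R+mh_0$, where $m=O(\log\log n)$ satisfies $4^{-m}K_1\le1/4$. Let $\Pi_e$ be the resulting projection. Then

$$\sum_e\Pi_ey_e\le K_1|A_r|+nK\epsilon .$$

If $N\le2J$, Lemma 2 gives $K_1|A_r|\le N/4$. Otherwise $K_1|A_r|\le KN\le2KU$. In both cases,

$$\sum_e\Pi_ey_e\le Y/4+KU+nK\epsilon. \tag{S5}$$

We have $\|y_e\Pi_eg\|=\|\sqrt{\Pi_ey_e}\,\Pi_eg\|$. Two uses of the triangle inequality therefore give

$$\mu(y_eg^2)\le2\mu\big((\Pi_ey_e)g^2\big)+8\|(1-\Pi_e)g\|^2.$$

Sum over $e$ and use (S5) and Lemma 1. Each spin lies in at most $K$ of the resampled regions. Finally, move $\mu(Yg^2)/2$ to the left. ∎

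## IV. The slowest mode

Let $\lambda$ be the lowest eigenvalue of $\hat H$, with normalized eigenfunction $f\ge0$. In Sections IV and V we assume $\lambda\le1$. Define a positive measure $\pi$ and a linear functional $\mathcal D$ by

$$
\pi(\phi)=\mu\Big(\phi\Big[\sum_i(h_if)^2+Uf^2+\lambda f^2\Big]\Big),\qquad
\mathcal D(\phi)=\mu\Big(\phi\Big[\sum_i(h_if)^2+Uf^2-\lambda f^2\Big]\Big).
$$

Thus $\pi(1)=2\lambda$, $\mathcal D(1)=0$ and $|\mathcal D(\phi)|\le\pi(|\phi|)$. As shown in Section VI, $\mathcal D(\phi)$ is the response of $\lambda$ to tilting $\mu$ by $\phi$.

### A. Few messages are large during an escape

**Lemma 6.** *For some $\tau=e^{-J/K}$,*

$$\mu(f^2;N\ge J/2)^{1/2}\le n^{-10}\tau,\qquad\pi(Y)\le K(\lambda+\tau).$$

*Proof.* Let $\Phi=e^{aN}$, with $a$ an inverse power of $\log n$. Write $c_i\le1$ for the flip rates. The eigenvalue equation gives

$$\langle\Phi f,(\hat H-\lambda)\Phi f\rangle=\frac12\sum_i\mu\Big(c_i\,[\Phi(\sigma^i)-\Phi(\sigma)]^2f(\sigma)f(\sigma^i)\Big).$$

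For small $a$, reversibility and (S4) bound this by $a^2K\mu(Y\Phi^2f^2)$. Apply Lemma 5 to $\Phi f$, and decrease $a$ so that this term can be absorbed. We obtain

$$\mu(N\Phi^2f^2)\le K_2\|\Phi f\|^2,$$

where $K_2$ is a power of $\log n$ independent of $a$. At least half the mass of $\Phi^2f^2\mu$ therefore lies on $\{N\le2K_2\}$. Taking also $a\le1/(2K_2)$ gives $\|\Phi f\|^2\le2e^2$. The first claim follows because $J\ge n^c$.

That claim implies

$$\|Uf\|\le\tau/n,\qquad\sum_i\mu\big(U(h_if)^2\big)\le\tau,\qquad\|Hf\|\le\lambda+\tau .$$

When $h_i$ and $h_j$ commute, $\|h_jh_if\|^2=\langle h_if,h_jf\rangle$. Each $h_i$ fails to commute with only $O(1)$ others. Hence

$$\sum_i\mathcal E(h_if)\le\|Hf\|^2+C\mathcal E(f)\le C(\lambda+\tau).$$

Applying Lemma 5 to each $h_if$ gives $\sum_i\mu(Y(h_if)^2)\le K(\lambda+\tau)$. Lemma 5 also gives $\lambda\mu(Yf^2)\le K\lambda$, and the first claim gives $\mu(YUf^2)\le\tau$. ∎

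### B. Response to a local tilt

**Lemma 7.** *Let $Q=S^k$, with $S$ small and $k=O(\log\log n)$. Suppose $\phi$ depends only on edges meeting $Q$, and $\Pi_{\Lambda(Q)}\phi=0$. Then*

$$|\mathcal D(\phi)|\le K\|\phi\|_\infty\Big(\sum_{i\ {\rm meeting}\ Q}\|h_if\|^2+\frac\tau n\Big).$$

*Proof.* Write $\Pi=\Pi_{\Lambda(Q)}$, regard $\phi$ as a multiplication operator, and set $\mathcal A=\phi+\Pi\phi-\phi\Pi$. The commutator is antisymmetric, so $\langle\mathcal Ag,g\rangle=\langle\phi g,g\rangle$ for all $g$. Also $\mathcal A\Pi=\Pi\phi\Pi=0$, so

$$\|\mathcal Af\|\le3\|\phi\|_\infty\|(1-\Pi)f\|.$$

Subtract $0=\langle\mathcal Af,(\hat H-\lambda)f\rangle$ from $\mathcal D(\phi)$. The $\lambda$ terms cancel. If $i$ does not meet $Q$, then $h_i$ commutes with $\mathcal A$, and its terms cancel as well. What remains is

$$\sum_{i\ {\rm meeting}\ Q}\langle\phi h_if-\mathcal Af,h_if\rangle+\langle(\phi-\mathcal A)f,Uf\rangle .$$

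Now use Cauchy–Schwarz, Lemma 1 and $\|Uf\|\le\tau/n$. ∎

## V. Loop expansion

The aim of this section is the following bound.

**Proposition 8.** $\ \sum_v|\mathcal D(\partial_s\log\psi_{v,s})|\le K(\lambda+\tau)$.

### A. Terms and their averages

Choose $\ell=O(\log n)$ with $\kappa^\ell\le1/n$. Put $\zeta=(\log n)^{-3}$, and choose $k=O(\log\log n)$ with $\delta\kappa^{k-R}\le\zeta$. For connected $S$ with $|S|\le\ell$ and for $B\subset\partial S$, define

$$F_{S,B}=\frac{\chi_B}{\prod_{v\in S}\psi_v},\qquad\bar F_{S,B}=\mathbf 1_{\mathcal G_S}\,\Pi_{\Lambda(S^k)}F_{S,B}.$$

Here $\mathcal G_S$ is the event that $|M_e^k|\le\zeta$ for every clean $e\in\partial S$. If $\mathcal G_S$ fails, the decay property shows that some arrow starting in $S^k$ has $y_e=1$.

We have $|F_{S,B}|\le C^\ell=n^{O(1)}$. The mean of $F_{S,B}$ under (S3), with $Q=S$, is $\tilde M_B/Z$. Lemma 3 and the $O(1)$ bound on the number of unclean arrows give

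$$|\bar F_{S,B}|\le K\zeta^{|B|}. \tag{S6}$$

There are three exact relations among these terms. Below, $\equiv$ means equality after applying $\Pi$ on the internal edges of the largest vertex set involved.

First, using the coefficients at $s=1$,

$$\partial_s\log\psi_{v,s}=\sum_{B\ne\emptyset}\hat\psi_{v,1}(B)F_{\{v\},B}. \tag{S7}$$

Second, let $v\notin S$ be adjacent to $S$, and let $I$ be the set of edges joining $v$ to $S$. Then

$$F_{S,B}\equiv\sum_{B_v:\ B_v\cap I=B\cap I}\hat\psi_v(B_v)\,F_{S\cup\{v\},\,B\triangle B_v}, \tag{S8}$$

where $B_v$ ranges over sets of edges at $v$. To check this, multiply by $\mu$, expand $\psi_v$, and sum over the spins in $I$ using orthonormality.

Third, expanding $\prod_{v\in S}\psi_v$ in the same way gives

$$1\equiv\sum_{B\subset\partial S}z_BF_{S,B},\qquad z_B=\mathbb E_q\Big[\chi_B\prod_{v\in S}\psi_v\Big]. \tag{S9}$$

Here $|z_B|\le C^{|B|}z_\emptyset$, and $1/C\le z_\emptyset\le C$ by the proof of Lemma 3.

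### B. Cost of averaging

Apply Lemma 4 with $j=k+1$ and $r=R$, choosing $j'$ uniformly for $|S|\le\ell$. Put $k_*=j'+R$ and define

$$p(u)=\sum_i\|h_if\|^2+\sum_e\pi(y_e)+\frac{\lambda+\tau}{n}.$$

The sums run over edges and arrows meeting the ball $\{u\}^{k_*}$. Write $p(S)=\sum_{u\in S}p(u)$. Lemma 6 gives

$$p(V)\le K(\lambda+\tau). \tag{S10}$$

Take any of (S7)–(S9), with $S=\{v\}$ in the first case. Replace each $F$ by $\bar F$, and let $\phi$ be the difference of the two sides. We claim that

$$\|\phi\|_\infty\le b\ \text{ and }\ b\ge\zeta^{d\ell}\quad\Longrightarrow\quad|\mathcal D(\phi)|\le Kb\,p(S). \tag{S11}$$

Let $\Pi_*=\Pi_{\Lambda(S^{k_*})}$. Lemma 7 bounds $\mathcal D(\phi-\Pi_*\phi)$ as required.

Without the indicators $\mathbf 1_{\mathcal G}$, the function $\Pi_*\phi$ would vanish exactly. If no arrow of $A_R$ starts in $S^{j'}$, Lemma 4 therefore gives $|\Pi_*\phi|\le n^{O(1)}\epsilon$. This is at most $b/n$, since $\zeta^{d\ell}=e^{-O(\log n\log\log n)}$. In the remaining case, $|\Pi_*\phi|\le b$ and some arrow starting in $S^{j'}$ has $y_e=1$. Hence $\pi(|\Pi_*\phi|)\le2b\,p(S)$, which proves (S11).

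Put $X(S,B)=\zeta^{-|B|}|\mathcal D(\bar F_{S,B})|$. Combining (S6)–(S9), (S11) and $\mathcal D(1)=0$ gives

$$|\mathcal D(\partial_s\log\psi_{v,s})|\le Kp(v)+C\sum_{B\ne\emptyset}X(\{v\},B), \tag{S12}$$

$$X(S,B)\le Kp(S)+\sum_{B_v}|\hat\psi_v(B_v)|\,\zeta^{|B\triangle B_v|-|B|}\,X(S\cup\{v\},B\triangle B_v), \tag{S13}$$

$$X(S,\emptyset)\le Kp(S)+\sum_{B\ne\emptyset}(C\zeta)^{|B|}X(S,B). \tag{S14}$$

The sum in (S13) is restricted as in (S8). The coefficients in (S14) sum to $o(1)$, because $\zeta\ell\to0$. Finally, (S6) gives

$$X(S,B)\le K\lambda. \tag{S15}$$

### C. Summing the expansion

*Proof of Proposition 8.* Start from (S12). Whenever $B\ne\emptyset$, choose an arrow $e\in B$ and apply (S13) with $v$ its head. Whenever $B=\emptyset$, apply (S14). Stop at $|S|=\ell$ and use (S15).

Call a step (S13) *open* if $I=\{e\}$, and *closing* otherwise. A closing step increases the cycle rank of $S$. By Lemma 1, every history has only $O(1)$ closing steps.

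In an open step, $e\in B_v$. Since $\hat\psi_v(\{e\})=0$, every contributing $B_v$ contains another edge. We always choose the next arrow from $B_v\setminus\{e\}$, by a fixed rule. In particular, (S14) is needed only after closing steps.

The *skeleton* of a history is the sequence $(v_1,e_2,v_2,\dots,e_j,v_j)$ of added vertices and chosen arrows. It traces a tree made of $O(1)$ paths.

Fix a skeleton. At an open step $v_i$ with $1<i<j$, the coefficients compatible with it sum to at most

$$\sum_{B_v\supset\{e_i,e_{i+1}\}}|\hat\psi_{v_i}(B_v)|\,\zeta^{|B_v|-2}\le\omega_{v_i}(e_i,e_{i+1}),$$

where

$$\omega_v(e,e')=|\hat\psi_v(\{e,e'\})|+C\zeta .$$

The function $\omega_v$ is symmetric, and $\sum_{e'\ne e}\omega_v(e,e')\le\kappa$ by stability. At each of the $O(1)$ other steps, the coefficients sum to at most $K$. The total coefficient of histories with this skeleton is therefore at most $K\prod\omega$.

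Now sum over skeletons with $j$ vertices that contain a given vertex $u$. There are $j^{O(1)}\le K$ choices for the ordered abstract tree, the positions of the closing steps, and the position of $u$. For each choice, sum over embeddings in $G$, working from the leaves toward $u$. All but $O(1)$ vertices have degree two and carry a factor $\omega$. Each of these contributes at most $\kappa$, in whichever direction it is traversed. The other vertices contribute a constant. The sum is at most $K\kappa^j$.

Collecting the errors $Kp(S)$ and the terminal terms gives

$$\sum_v|\mathcal D(\partial_s\log\psi_{v,s})|\le K\sum_{j\le\ell}\kappa^j\,p(V)+nK\kappa^\ell\lambda .$$

Equation (S10) and the choice of $\ell$ complete the proof. ∎

## VI. Valley tracking

*Proof of Theorem 1.* The variational principle reads

$$\lambda(s)=\min_{f,(g_i)}\frac{\sum_i\mu_s\big((f-g_i)^2\big)+\mu_s(U_sf^2)}{\mu_s(f^2)},$$

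where $g_i$ does not depend on spin $i$. For fixed $G$, $\lambda$ is Lipschitz in $s$. Freezing the minimizers at $s$ shows that, for almost every $s$,

$$\lambda'(s)\le\sum_v\mathcal D(\partial_s\log\psi_{v,s})+\mu_s\big(|\partial_sU_s|f^2\big).$$

The message recursion gives $|\partial_sM_e^R|\le C^R\le K$. Hence $|\partial_sU_s|\le nK\,\mathbf 1_{N\ge J}$. Lemma 6 and Proposition 8 now give Eq. (3) for as long as $\lambda\le1$.

At $s=0$, every $M_e^R$ vanishes, so $U=0$ and $\lambda(0)=0$. Grönwall's inequality gives $\lambda(s)\le e^K\tau$. Since $J\ge n^c$, this never reaches $1$. For a suitable $C$ in the definition of $\Delta$, we conclude that

$$\lambda(1)\le\tfrac12e^{-2\Delta}.$$

Lemma 1(a) gives $\Delta\ge n^c$ after decreasing $c$. Set $s=1$ and $\nu=f^2\mu$.

*Lifetime.* Let $\sigma(t)$ be the unkilled dynamics started from $\mu$. By reversibility and Cauchy–Schwarz,

$$\|\nu P_t-\nu\|_{\rm TV}\le\tfrac12\mathbb E\big|f^2(\sigma(t))-f^2(\sigma(0))\big|\le\sqrt{2t\,\mathcal E(f)}\le\sqrt t\,e^{-\Delta}.$$

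*Messages.* Lemma 5 gives $\nu(Y\ge1)\le K\lambda+n^2\epsilon\le e^{-\log^2n}$. When $Y=0$, every arrow has $|M_e^R|\le\delta$.

*Local statistics.* Let $Q$ be a ball of fixed radius and $\Pi=\Pi_{\Lambda(Q^k)}$. By (S1) and Lemma 1, $\|\nu-\nu\Pi\|_{\rm TV}\le K\sqrt\lambda$. The set $Q^k$ is a tree, so every arrow of $\partial Q$ is clean. When $Y=0$, all their messages are at most $\zeta$, and (S3) is within $O(\zeta)$ of the tree law. This proves part 3. ∎

*The barrier.* Let $\Omega_u=\{f^2>u\}$, and let $\partial\Omega_u$ be the set of configurations one flip outside it. Then

$$\int_0^\infty\!\mu(\Omega_u)\,du=1,\qquad\int_0^\infty\!\mu(\partial\Omega_u)\,du\le Cn\sqrt\lambda,\qquad\int_0^\infty\!\mu(\Omega_u;Y\ge1)\,du\le e^{-\log^2n}.$$

Some nonempty level set $\Omega$ therefore satisfies $\mu(\partial\Omega)\le Cne^{-\Delta}\mu(\Omega)$ and $\mu(Y\ge1\mid\Omega)\le2e^{-\log^2n}$. This set is the valley of the fixed point.
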